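# GROWTH FROM INEXACT SLOPES, SUPERREFLEXIVITY AND THE EXPONENT OF $L_p$

Claude

*Autonomous unpublished manuscript*

Let $f$ and $g$ be lower semicontinuous functions on a real Banach space $X$, with $f$ convex and $g$ bounded below. Suppose the slope of $f$ nowhere exceeds the slope of $g$ by more than $\varepsilon$. We prove that, whenever $f(y)\le f(x)<\infty$,
$$\sqrt{f(x)-f(y)}\le\sqrt{g(x)-\inf g}+\sqrt{\varepsilon\|x-y\|}.$$
This growth estimate is optimal on $X$ if and only if $X$ is not superreflexive. In a superreflexive space the loss is $O(\varepsilon^\alpha)$ for some $\alpha>1/2$. In an infinite dimensional space $L_p$ with $1<p<\infty$, $p\ne2$, the worst loss has the exact order $\varepsilon^{\alpha_p}$, where
$$\alpha_p=\min_{t>0}\frac{(1+t^{p/2})^2}{(1+t)(1+t^{p-1})}.$$
The same exponent is optimal for recovering a Lipschitz convex function with a known minimizer from its slope. On $L_p(0,1)$ it is also optimal for the gradient stopping test of the proximal algorithm.

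**Keywords:** conditioning, critical sequence, duality mapping, growth estimate, proximal algorithm, slope, superreflexive space, well-behavior.

**AMS subject classification:** 49J52, 46B20, 90C25.

## 1 Introduction

A lower bound on the size of the derivative of a function forces the function to grow. This principle is the theme of Penot's survey [15]. There it connects well-posedness with well-behavior in the sense of Auslender and Crouzeix [1], the property that critical sequences are minimizing. In [15, Theorem 9.1], as in [21], [4] and the sharper results of [5], the lower bound depends on the distance to a set of minimizers or to a sublevel set. One can also compare a function $g$ with an arbitrary convex model $f$: if $g$ is lower semicontinuous, bounded below and everywhere at least as steep as $f$, then $g-\inf g\ge f-\inf f$. Comparisons of this kind underlie the theorems which determine a convex function from its slope, proved in [3] and [16] for Hilbert spaces and in [20] for Banach spaces.

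Derivatives are seldom known exactly. How much growth can be lost if the slope of $g$ may fall short of the slope of $f$ by $\varepsilon$? For $f(x)=|x|$ and $g=(1-\varepsilon)f$ on the line, the loss is $\varepsilon$ times the distance to the minimizer. Daniilidis and Drusvyatskiy [6] treated pairs of continuous convex functions, assuming that minimizers exist. They bounded the loss by a multiple of $\varepsilon$ in each Euclidean space and by a multiple of $\sqrt\varepsilon$ in Hilbert spaces. They left Banach spaces aside, and asked about lower semicontinuous functions without minimizers [6, Remark 3.4].

We show that the answer depends on the geometry of the norm. Let $\Delta_X(\varepsilon)$, for $0<\varepsilon<1$, be the worst loss on $X$ when distances and values are normalized (Definition 2.1). Here $f$ is convex, $g$ need not be, and no minimizer is required.

(a) In every Banach space, $\Delta_X(\varepsilon)\le2\sqrt\varepsilon-\varepsilon$.

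(b) If $X$ is not superreflexive, equality holds for every $\varepsilon$, even when both functions are required to be convex and Lipschitz. If $X$ is superreflexive, then $\Delta_X(\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>1/2$.

(c) If $X$ is an infinite dimensional space $L_p$, with $1<p<\infty$ and $p\neq2$, then $\Delta_X(\varepsilon)$ lies between two positive multiples of $\varepsilon^{\alpha_p}$.

For instance $\alpha_4=\alpha_{4/3}=8/9$. As $p$ varies, $\alpha_p$ takes every value strictly between $1/2$ and $1$. The exponent in (c) remains optimal when both functions are convex and Lipschitz and their slopes are close in both directions. In Hilbert spaces our estimates give every exponent smaller than $1$; we do not study the finer order of the loss there.

These exponents also bear on the question with which [15] opens: is it safe to stop an algorithm when the gradient is small? Along a proximal sequence of a convex function on $L_p$ which has a minimizer, a subgradient of norm $\varepsilon$ guarantees an optimality gap $O(\varepsilon^{\alpha_p})$, whether or not the function is well-behaved. If the steps are bounded away from $0$, the gap after $k$ iterations is $O(k^{-\alpha_p/(2-\alpha_p)})$. On $L_p(0,1)$, $p\ne2$, neither exponent can be increased. Thus the Hilbertian rate $1/k$ of [9] becomes $k^{-4/5}$ on $L_4(0,1)$.

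Section 2 contains the definitions. In section 3 we reduce the problem to an estimate of the length of polygonal paths and prove (a). This estimate is improved for superreflexive spaces in section 4 and for $L_p$ in section 5. Section 6 constructs extremal pairs of convex functions and completes the proof of (b). Section 7 completes the proof of (c) by means of a Markov chain with two states. The proximal algorithm is treated in section 8.

## 2 Slopes and two moduli of stability

Throughout, $X$ is a nonzero real Banach space with dual $X^*$ and closed unit ball $B_X$. The closed ball with center $y$ and radius $r$ is $B(y,r)$. Functions take their values in $\mathbb R\cup\{\infty\}$ and are not identically $\infty$. We write l.s.c. for lower semicontinuous and $a_+$ for $\max(a,0)$.

The (global) *slope* of $g$ at $x\in\operatorname{dom}g$ is
$$s_g(x):=\sup_{z\neq x}\frac{(g(x)-g(z))_+}{\|x-z\|},$$
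and $s_g:=\infty$ outside $\operatorname{dom}g$. Thus $s_g(x)\le\sigma$ means that $x$ minimizes $g+\sigma\|\cdot-x\|$. If $g$ is l.s.c., so is $s_g$. If $f$ is convex, the sum rule gives $s_f(x)=d(0,\partial f(x))$, and this distance is attained when it is finite.

**Definition 2.1** *We call $(f,g)$ an $\varepsilon$-pair if $f$ is convex and l.s.c., $g$ is l.s.c. and bounded below, and $s_f\le s_g+\varepsilon$ on $X$. The modulus of comparison $\Delta_X(\varepsilon)$ is the supremum of*
$$f(x)-f(y)-(g(x)-\inf g)$$
*over all $\varepsilon$-pairs and all $x,y\in\operatorname{dom}f$ with $\|x-y\|\le1$ and $f(x)-f(y)\le1$. The exponent of $X$ is*
$$\alpha(X):=\sup\{\alpha:\ \Delta_X(\varepsilon)=O(\varepsilon^\alpha)\text{ as }\varepsilon\to0\}.$$

The normalization loses nothing. If $(f,g)$ is an $\varepsilon$-pair and $\varphi:=f(x)-f(y)\in(0,\infty)$, rescaling the variable and the values gives
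$$g(x)-\inf g\ge\varphi\,\big(1-\Delta_X(\varepsilon\|x-y\|/\varphi)\big).$$
The pair $(\varepsilon\|\cdot\|,0)$ shows that $\alpha(X)\le1$.

**Definition 2.2** *The modulus of determination $D_X(\varepsilon)$ is the supremum of $|f(x)-g(x)|$ over $x\in B_X$ and over all nonnegative convex $1$-Lipschitz functions $f,g$ which vanish at $0$ and satisfy $|s_f-s_g|\le\varepsilon$ on $X$.*

Both moduli are nondecreasing, and $D_X\le\Delta_X$.

**Remark.** The inequality $s_f\le s_g+\varepsilon$ follows from the usual hypotheses on derivatives. If $g$ is Gâteaux differentiable, then $s_g\ge\|g'\|$. More generally, let $\partial$ be a subdifferential which is reliable for $g$ in the sense of [15, Definition 3.2] and is the usual one on convex functions. Suppose $\|x^*\|\ge s_f(x)-\varepsilon$ whenever $x^*\in\partial g(x)$. If $s_g(x)=\sigma<\infty$, reliability provides points $x_n\to x$ with $d(0,\partial g(x_n))\le\sigma+1/n$. Since $s_f$ is l.s.c., we get $s_f(x)\le\sigma+\varepsilon$.

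## 3 Chains and the square root law

Let $f$ be a Lipschitz convex function with $f(0)=0$. A *chain* for $f$ consists of points $x_0,\dots,x_n$ and numbers $\varphi,R$ with $0<\varphi\le f(x_0)$ and $R\ge\|x_0\|$. We set
$$r_k:=R+\sum_{i<k}\|x_{i+1}-x_i\|.$$
Let $x(r)$, $R\le r\le r_n$, run with unit speed along the polygon through these points, so that $x(r_k)=x_k$ and $\|x(r)\|\le r$. Choose $x_k^*\in\partial f(x_k)$ of norm $s_f(x_k)$. For $r_k\le r<r_{k+1}$ put $x^*(r):=x_k^*$ and $s(r):=\|x_k^*\|$. Finally, let
$$u(r):=\varphi-\int_R^rs,\qquad \bar u(r):=\varphi+\int_R^r\langle x^*,x'\rangle .$$
By convexity and induction, $\bar u(r_k)\le f(x_k)\le\langle x_k^*,x_k\rangle$. Hence $u(r_n)\le s_f(x_n)r_n$ and, for $r_k\le r<r_{k+1}$,
$$u(r)\le\bar u(r)\le f(x_k)+\langle x_k^*,x(r)-x_k\rangle\le\langle x^*(r),x(r)\rangle\le s(r)\,r.\tag{1}$$

The points of a chain need not follow descent directions. The next property bounds the distance a chain can travel before the integral of the slope has used up the initial gap $\varphi$.

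**Definition 3.1** *Let $\kappa>0$ and $C\ge1$. The space $X$ has property $(L_\kappa)$ with constant $C$ if, for every such $f$ and every chain,*
$$r\le CR\,(\varphi/u(r))^\kappa\quad\text{whenever }u(r)>0.$$

**Lemma 3.2** *Along every chain, $r\mapsto ru(r)$ is nonincreasing. Hence every Banach space has property $(L_1)$ with constant $1$.*

Proof. By (1), $(ru)'=u-rs\le0$ almost everywhere. $\square$

Monotone products of a gap and an accumulated length are a known tool in the study of greedy algorithms and boosting; see [7], [19, proof of Theorem 5.2] and [14, Lemma 4]. The next result converts length estimates into growth estimates.

**Proposition 3.3** *Suppose $X$ has property $(L_\kappa)$ with constant $C$, and let $\alpha:=1/(1+\kappa)$. Let $f$ be convex and l.s.c., let $g$ be l.s.c. and bounded below, and let $\varepsilon>0$. Given $x,y\in\operatorname{dom}f$, set $R:=\|x-y\|$ and suppose $\varphi:=f(x)-f(y)>\varepsilon R$. If $s_f\le s_g+\varepsilon$ on the ball $B(y,r_\varepsilon)$, where $r_\varepsilon:=(CR)^\alpha(\varphi/\varepsilon)^{1-\alpha}$, then*
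$$g(x)-\inf g\ge\varphi+\varepsilon R-2(C\varepsilon R)^\alpha\varphi^{1-\alpha}.$$
*In particular, $\Delta_X(\varepsilon)\le2(C\varepsilon)^\alpha$ for $\varepsilon\le1$.*

Proof. Choose $\varphi'<\varphi$ and $\varepsilon'>\varepsilon$ with $\varphi'>\varepsilon'R$. For large $M$, the envelopes
$$f_M:=\inf_z\,(f(z)+M\|\cdot-z\|)$$
are convex and $M$-Lipschitz, and they increase to $f$. They satisfy $s_{f_M}\le s_f$, because a subgradient of $f$ of norm at most $M$ is a subgradient of $f_M$ at the same point. We replace $f$ by such an envelope, keeping the numbers $\varphi$ and $r_\varepsilon$. After translations we may therefore assume that $f$ is $M$-Lipschitz, $y=0$, $f(0)=0$, $f(x)\ge\varphi'$ and $\inf g=0$.

Let
$$Z:=\{z:\ s_f(z)\le\varepsilon'\text{ or }\|z\|>r_\varepsilon\}.$$
Put $c:=s_f-\varepsilon'$ outside $Z$ and $c:=0$ on $Z$, and define
$$V(z):=\inf\Big\{\sum_{k<n}c(x_k)\|x_{k+1}-x_k\|:\ n\ge0,\ x_0=z,\ x_n\in Z\Big\}.$$
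Then $V(z)\le V(z')+c(z)\|z-z'\|$ for all $z,z'$. Thus $V$ is Lipschitz. It vanishes on $Z$, so it is bounded.

We claim that $g\ge V$. Otherwise Ekeland's principle [8] provides a point $z$ with $g(z)-V(z)<0$ and $s_{g-V}(z)<\varepsilon'-\varepsilon$. Then $V(z)>0$, so $z\notin Z$, and
$$s_g(z)\le s_{g-V}(z)+c(z)<s_f(z)-\varepsilon .$$
This contradicts the hypothesis, since $\|z\|\le r_\varepsilon$.

It remains to estimate $V(x)$. Consider points $x_0=x,\dots,x_n$ of which only the last lies in $Z$, and regard them as a chain with the numbers $\varphi'$ and $R$. By $(L_\kappa)$,
$$u(r)\ge\varepsilon'r\ \Longrightarrow\ r^{1+\kappa}\le CR(\varphi'/\varepsilon')^\kappa\ \Longrightarrow\ r\le r_\varepsilon .\tag{2}$$
If $u(r_n)>\varepsilon'r_n$, then $s_f(x_n)>\varepsilon'$ and $\|x_n\|\le r_\varepsilon$, which is impossible for $x_n\in Z$. Since $u(R)>\varepsilon'R$, there is some $r$ with $u(r)=\varepsilon'r$. By (2),
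$$\sum_{k<n}c(x_k)\|x_{k+1}-x_k\|\ge\int_R^r(s-\varepsilon')=\varphi'+\varepsilon'R-2\varepsilon'r\ge\varphi'+\varepsilon'R-2\varepsilon'r_\varepsilon .$$
The same bound holds for $V(x)$, hence for $g(x)$. Now let $\varphi'\to\varphi$ and $\varepsilon'\to\varepsilon$.

For the last assertion, observe that when $\varphi\le\varepsilon R$ the quantity in Definition 2.1 is at most $\varepsilon$. $\square$

**Theorem 3.4** *Let $(f,g)$ be an $\varepsilon$-pair on a Banach space $X$, with $\varepsilon>0$. If $f(y)\le f(x)<\infty$, then*
$$\sqrt{f(x)-f(y)}\le\sqrt{g(x)-\inf g}+\sqrt{\varepsilon\|x-y\|}.\tag{3}$$
*The inequality $s_f\le s_g+\varepsilon$ is needed only on the ball with center $y$ and radius $(\|x-y\|(f(x)-f(y))/\varepsilon)^{1/2}$. Moreover, $\Delta_X(\varepsilon)\le2\sqrt\varepsilon-\varepsilon$ for $\varepsilon\le1$.*

Proof. With the notation of Proposition 3.3, inequality (3) is trivial when $\varphi\le\varepsilon R$. Otherwise apply that proposition with $\kappa=C=1$. The last assertion follows because $\varphi-(\sqrt\varphi-\sqrt\varepsilon)_+^2$ is nondecreasing in $\varphi$. $\square$

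When $y$ minimizes $g$, the square of (3) has the form of the Hilbertian estimate in [6, Theorem 3.1]. That estimate uses the slopes only on a tube around the minimizers, whereas (3) needs no minimizer. For example, let the functions $g_n$ be l.s.c. and bounded below. Suppose that for each bounded set $B$ and each $\varepsilon>0$ one has $s_f\le s_{g_n}+\varepsilon$ on $B$ for large $n$. Then Theorem 3.4 gives $\liminf_n(g_n-\inf g_n)\ge f-\inf f$ on $\operatorname{dom}f$.

## 4 The superreflexive case

Recall that $X$ is superreflexive if every Banach space finitely representable in $X$ is reflexive. We use the classical characterization by $J$-convexity, which comes from the work of James [10], [11] and of Schäffer and Sundaresan [18]; see [17, Chapter 11].

**Theorem 4.1** ([10], [11], [18]) *A Banach space $X$ is superreflexive if and only if there exist $N\ge2$ and $\eta>0$ such that, for all $e_1,\dots,e_N\in B_X$,*
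$$\min_{1\le k\le N}\Big\|\sum_{j\le k}e_j-\sum_{j>k}e_j\Big\|\le N-\eta .\tag{4}$$

The link with Lemma 3.2 is the following. If $ru(r)$ is almost constant on a short interval, each normalized subgradient is close to $+1$ on the earlier directions of the chain and close to $-1$ on the later ones. Inequality (4) forbids this.

**Theorem 4.2** *A superreflexive space has property $(L_\kappa)$ for some $\kappa<1$. Consequently its exponent is greater than $1/2$.*

Proof. Let $N,\eta$ be as in (4), let $\delta:=\eta/N$, and write $E(r):=ru(r)$. We claim that there is $\theta\in(0,1)$ such that, along every chain,
$$E((1+\delta)r)\le\theta E(r)\tag{5}$$
whenever $R\le r$, $(1+\delta)r\le r_n$ and $u((1+\delta)r)>0$.

Suppose not. After rescaling the variable and the values, we obtain a sequence of functions and chains for which $E(1)=1$ and $E(1+\delta)\to1$. All limits below refer to this sequence, whose index we omit.

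By Lemma 3.2, $u(r)\to1/r$ uniformly on $[1,1+\delta]$. The nonnegative function $rs-u=-E'$ tends to $0$ in $L_1(1,1+\delta)$. Passing to a subsequence, we have $s(r)\to r^{-2}$ for all $r$ in a subset $G$ of $(1,1+\delta)$ of full measure. Choose points $b_0<\dots<b_N$ of $G$ with constant spacing $d:=\delta/(N+1)$. For $1\le j\le N$ set
$$e_j:=\frac{x(b_j)-x(b_{j-1})}d\in B_X,\qquad\nu_j:=\frac{x^*(b_j)}{s(b_j)} .$$
By (1),
$$\langle\nu_k,x(b_k)-x(b_0)\rangle\ge\frac{u(b_k)}{s(b_k)}-b_0\ \longrightarrow\ b_k-b_0=kd.\tag{6}$$

Let $z=x(\bar r)$ be the initial vertex of the segment to which the parameter $b_N$ belongs. The function $s$ is constant on $[\bar r,b_N]$, while its limit on $G$ is strictly decreasing. Hence $\bar r\to b_N$ and $\|z-x(b_N)\|\to0$. The third term of (1) is the value at $x(r)$ of an affine minorant of $f$ with derivative $x^*(r)$. Therefore
$$u(b_k)+\langle x^*(b_k),z-x(b_k)\rangle\le f(z)\le s(b_N)b_N .$$
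Dividing by $s(b_k)$, we get
$$\limsup\,\langle\nu_k,x(b_N)-x(b_k)\rangle\le b_k^2\Big(\frac1{b_N}-\frac1{b_k}\Big)\le-\frac{(N-k)d}{1+\delta}.\tag{7}$$
Relations (6) and (7) yield, for each $k=1,\dots,N$,
$$\liminf\Big\|\sum_{j\le k}e_j-\sum_{j>k}e_j\Big\|\ge\frac N{1+\delta}>N-\eta .$$
This contradicts (4) and proves (5).

Define $c>0$ by $(1+\delta)^{-c}=\theta$. Iterating (5) and using the monotonicity of $E$, we find $E(r)\le\theta^{-1}(R/r)^cR\varphi$ whenever $u(r)>0$. This is $(L_\kappa)$ with $\kappa=1/(1+c)$. Proposition 3.3 gives the second assertion. $\square$

## 5 The asymmetry of the duality mapping

An explicit exponent can be obtained from the following constant.

**Definition 5.1** *The asymmetry $\kappa(X)$ is the least $\kappa\ge0$ such that*
$$-\langle x^*,v\rangle\langle v^*,x\rangle\le\kappa$$
*for all unit vectors $x,v$ and all unit functionals $x^*,v^*$ with $\langle x^*,x\rangle=\langle v^*,v\rangle=1$.*

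One always has $\kappa(X)\le1$, and $\kappa(X)=0$ for Hilbert spaces. We say that $X$ is *uniformly convex of power type* if there are $K>0$ and $q\ge2$ such that
$$\|v-v_0\|\le K\big(1-\tfrac12\|v+v_0\|\big)^{1/q}\tag{8}$$
for all unit vectors $v,v_0$. Such a space is reflexive. The spaces $L_p$ and the Schatten classes $S_p$, $1<p<\infty$, have this property [2].

**Proposition 5.2** *If $X$ is uniformly convex of power type, it has property $(L_\kappa)$ for every positive $\kappa\ge\kappa(X)$.*

Proof. Consider a chain and a parameter $\hat r$ with $u(\hat r)>0$. On $[R,\hat r)$ we have $u>0$, hence $s>0$ and $x\neq0$ by (1). Put
$$\nu:=x^*/s,\qquad v:=-x',\qquad w:=1-\langle\nu,v\rangle\ge0 .$$
The number $w$ measures the deviation from steepest descent. The function $W:=\bar u-u=\int_R^r sw$ is nondecreasing. Let $r_*$ be the largest point of $[R,\hat r]$ at which $W\le u$.

On $[R,r_*]$ we use the variable $\tau:=\log(\varphi/u)$, which runs through an interval $[0,T]$ and satisfies $dr/d\tau=u/s$. The inequality $W(r_*)\le u(r_*)$ reads $\int_0^Twe^{T-\tau}d\tau\le1$. By Hölder's inequality,
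$$\int_0^Tw^{1/q}d\tau\le\Big(\int_0^Te^{-(T-\tau)/(q-1)}d\tau\Big)^{1-1/q}\le q.\tag{9}$$

Let $v_0$ be the unit vector with $\langle\nu,v_0\rangle=1$. Then $\|v-v_0\|\le Kw^{1/q}$ by (8). Let $j$ be a unit functional with $\langle j,x\rangle=\|x\|$, and let $b:=\langle\nu,x\rangle/\|x\|$. By (1), $0<b\le1$ and $dr/d\tau\le b\|x\|$. Almost everywhere $d\|x\|/dr=-\langle j,v\rangle$, so that
$$\frac{d}{d\tau}\log\|x\|\le b\,(-\langle j,v\rangle)_+\le b\,(-\langle j,v_0\rangle)_++\|v-v_0\|\le\kappa+Kw^{1/q}.$$
By (9), $\|x\|\le Re^{Kq}e^{\kappa\tau}$. Integrating $dr/d\tau\le\|x\|$, we obtain
$$r_*\le R\,(1+e^{Kq}/\kappa)\,e^{\kappa T}\le R\,(1+e^{Kq}/\kappa)\,(\varphi/u(\hat r))^\kappa .$$

Finally, suppose $r_*<\hat r$. Then $W(r_*)=u(r_*)$, and (1) gives $rs(r)\ge\bar u(r)\ge u(r_*)$ on $[r_*,\hat r)$. Hence
$$u(r_*)>\int_{r_*}^{\hat r}s\ge u(r_*)\log(\hat r/r_*),$$
so that $\hat r<e\,r_*$. Thus $(L_\kappa)$ holds with $C=e(1+e^{Kq}/\kappa)$. $\square$

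In particular, Hilbert spaces have exponent $1$. For $1<p<\infty$ we set
$$\kappa_p:=\max_{t>0}\frac{(1+t)(1+t^{p-1})}{(1+t^{p/2})^2}-1=\max_{t>0}\frac{(t^{p/2}-t)^2}{t\,(1+t^{p/2})^2},\qquad\alpha_p:=\frac1{1+\kappa_p}.\tag{10}$$
The second fraction is unchanged by $t\mapsto1/t$ and tends to $0$ at $0$, so the maximum exists and depends continuously on $p$. One has $\kappa_2=0$ and $0<\kappa_p<1$ for $p\ne2$, the upper bound coming from $t+t^{p-1}\le1+t^p$. The substitution $t\mapsto t^{p-1}$ shows that conjugate exponents have the same constant. The choice $t=p^{1/p}$ shows that $\kappa_p\to1$ as $p\to\infty$.

**Example.** For $p=4$ the second fraction equals $(z-2)/z^2$, where $z=t+1/t$. Hence $\kappa_4=1/8$ and $\alpha_4=8/9$.

**Lemma 5.3** *For every measure $\mu$ and $1<p<\infty$, one has $\kappa(L_p(\mu))\le\kappa_p$.*

Proof. Write $a^{[r]}:=|a|^r\operatorname{sign}a$. For real $a,b$,
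$$(a-b)(a^{[p-1]}-b^{[p-1]})\le(1+\kappa_p)(a^{[p/2]}-b^{[p/2]})^2.\tag{11}$$
When $ab<0$ this is the definition of $\kappa_p$. When $ab\ge0$ it holds with constant $1$, by the inequality of arithmetic and geometric means.

Let $x,v$ be unit vectors. Their norming functionals are $x^{[p-1]}$ and $v^{[p-1]}$, and we may restrict $\mu$ to a $\sigma$-finite set carrying them. Take $a=x(\omega)v(\omega')$ and $b=x(\omega')v(\omega)$ in (11), integrate in both variables and divide by $2$. This gives
$$1-\langle x^{[p-1]},v\rangle\langle v^{[p-1]},x\rangle\le(1+\kappa_p)\Big(1-\Big(\int x^{[p/2]}v^{[p/2]}d\mu\Big)^2\Big)\le1+\kappa_p .\qquad\square$$

The pointwise inequality (11), with this constant, is known from the theory of sub-Markovian generators; see Liskevich and Semenov [12].

## 6 Extremal pairs and the characterization of superreflexivity

Given points $x_0,\dots,x_n$ of $X$, nonnegative numbers $\gamma=(\gamma_0,\dots,\gamma_n)$ and $M>0$, let
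$$F_\gamma(z):=\min\Big\{\sum_ic_i\gamma_i+M\Big\|z-\sum_ic_ix_i\Big\|:\ c_i\ge0,\ \sum_ic_i\le1\Big\}.\tag{12}$$
This function is convex, nonnegative and $M$-Lipschitz, with $F_\gamma(0)=0$ and $F_\gamma(x_0)\le\gamma_0$. A vector $c$ satisfying the constraints in (12) is called *admissible*. It is *optimal for $z$* if it attains the minimum.

**Lemma 6.1** *(a) Let $c$ be optimal for $z$. If $z\ne\sum c_ix_i$, then $s_{F_\gamma}(z)=M$. If $z=\sum c_ix_i$ and $c_k>0$ for some $k<n$, then*
$$s_{F_\gamma}(z)\,\|x_{k+1}-x_k\|\ge\gamma_k-\gamma_{k+1}.$$

*(b) Let $\xi\in X^*$ satisfy $\|\xi\|\le M$ and $\langle\xi,x_i\rangle\le\gamma_i$ for all $i$, with equality for $i\ge k$. Let $c$ be admissible, with $c_i=0$ for $i<k$. Then $c$ is optimal for $z:=\sum c_ix_i$, and $s_{F_\gamma}(z)\le\|\xi\|$.*

Proof. (a) In the first case compare $z$ with $\sum c_ix_i$. In the second, compare $z$ with the point obtained by moving the weight $c_k$ from $x_k$ to $x_{k+1}$.

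(b) We have $\xi\le F_\gamma$ on $X$, and $\langle\xi,z\rangle=\sum c_i\gamma_i\ge F_\gamma(z)$. So equality holds and $\xi\in\partial F_\gamma(z)$. $\square$

**Lemma 6.2** *Let $a_0\ge\dots\ge a_{n-1}\ge\varepsilon\ge a_n$, and let $\ell_k$ be positive numbers with $\ell_k\ge\|x_{k+1}-x_k\|$. Let $\xi_0,\dots,\xi_n\in X^*$ satisfy $\|\xi_k\|\le a_k$ and*
$$\langle\xi_j,x_i\rangle\le\langle\xi_k,x_i\rangle\quad\text{for }j\le k\le i.\tag{13}$$
*Set $M:=a_0$ and $\gamma_k:=\sum_{k\le i<n}(a_i-\varepsilon)\ell_i$. Then $f:=\max(0,\xi_0,\dots,\xi_n)$ and $g:=F_\gamma$ form an $\varepsilon$-pair.*

Proof. Since $s_f(0)=0$, consider $z\neq0$, and let $c$ be optimal for $z$. If $z\ne\sum c_ix_i$, then $s_g(z)=a_0\ge s_f(z)$.

Otherwise let $k$ be the first index with $c_k>0$. By (13), the maximum defining $f(z)$ is attained by $0$ or by some $\xi_i$ with $i\ge k$. Hence $s_f(z)\le a_k$. If $k=n$, this is at most $\varepsilon$. If $k<n$, Lemma 6.1(a) gives $s_g(z)\ge a_k-\varepsilon$. $\square$

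**Theorem 6.3** *For a Banach space $X$ the following assertions are equivalent:*

*(a) $X$ is not superreflexive;*

*(b) $\Delta_X(\varepsilon)=2\sqrt\varepsilon-\varepsilon$ for all $\varepsilon\in(0,1)$;*

*(c) $\alpha(X)=1/2$.*

*When they hold, the supremum defining $\Delta_X(\varepsilon)$ can be restricted to nonnegative convex $1$-Lipschitz functions $f,g$ which vanish at $y=0$.*

Proof. Clearly (b) implies (c), and (c) implies (a) by Theorem 4.2.

Assume (a). Fix $\varepsilon\in(0,1)$ and an integer $m\ge1$, and let $N:=\lceil m/\sqrt\varepsilon\,\rceil$. Given $\eta>0$, Theorem 4.1 and the Hahn–Banach theorem provide $e_1,\dots,e_N\in B_X$ and unit functionals $\nu_1,\dots,\nu_N$ with
$$\langle\nu_k,e_j\rangle>1-\eta\quad(j\le k),\qquad\langle\nu_k,e_j\rangle<-1+\eta\quad(j>k).$$
We apply Lemma 6.2, with indices running from $m$ to $N$, to
$$x_k:=\frac{e_1+\dots+e_k}m,\qquad\ell_k:=\frac1m,\qquad a_k:=\frac{m^2}{k^2},\qquad\xi_k:=a_k\nu_k .$$
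For $k\le i$, the number $\langle\xi_k,x_i\rangle$ differs by at most $N\eta$ from $m(2k-i)/k^2$. This expression is strictly increasing in $k$ on $(0,i]$, so (13) holds for small $\eta$.

The resulting functions are nonnegative, convex and $1$-Lipschitz, and they vanish at $0$. At the point $x_m\in B_X$ they satisfy
$$1-\eta\le f(x_m)\le1,\qquad g(x_m)\le\frac1m\sum_{k=m}^{N-1}\Big(\frac{m^2}{k^2}-\varepsilon\Big).$$
As $m\to\infty$, the last expression tends to
$$\int_1^{1/\sqrt\varepsilon}(r^{-2}-\varepsilon)\,dr=(1-\sqrt\varepsilon)^2.$$
Thus $\Delta_X(\varepsilon)\ge2\sqrt\varepsilon-\varepsilon$, and Theorem 3.4 gives equality. $\square$

In the classical nonreflexive spaces, two-sided information on the slopes does not help.

**Proposition 6.4** *Suppose $X$ contains $\ell_1^n$ isometrically for every $n$, as do $\ell_1$, $L_1(0,1)$, $c_0$ and $C[0,1]$. Then $D_X(\varepsilon)=2\sqrt\varepsilon-\varepsilon$ for all $\varepsilon\in(0,1)$.*

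Proof. Take a partition $1=r_0<\dots<r_n=\varepsilon^{-1/2}$, and let $x_i\in L_1(0,\infty)$ be the indicator function of $(0,r_i)$. These vectors span a copy of $\ell_1^{n+1}$, which we place in $X$. Let $M:=1$ and
$$\beta_i:=1/r_i,\qquad\gamma_i:=1/r_i-2\sqrt\varepsilon+\varepsilon r_i .$$
Both sequences are nonnegative, decreasing and at most $1/r_i$. Their rates of decrease between $r_i$ and $r_{i+1}$ are $1/(r_ir_{i+1})$ and $1/(r_ir_{i+1})-\varepsilon$.

Fix $k$ and one of the two sequences. Consider the step function which equals the $k$-th term divided by $r_k$ on $(0,r_k)$, and minus the rate of decrease on each $(r_i,r_{i+1})$ with $i\ge k$. It defines a functional of norm at most $r_k^{-2}$ on the span of the $x_i$. A Hahn–Banach extension satisfies the hypotheses of Lemma 6.1(b).

Let $z=\sum c_ix_i$ with $c$ admissible, and let $k$ be the first index with $c_k>0$. By Lemma 6.1, the slopes of $F_\beta$ and $F_\gamma$ at $z$ both lie in $[1/(r_kr_{k+1})-\varepsilon,\ r_k^{-2}]$ if $k<n$, and in $[0,\varepsilon]$ if $k=n$. Both slopes vanish at $0$ and equal $1$ at all remaining points.

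Given $\varepsilon'>\varepsilon$, the slopes therefore differ by at most $\varepsilon'$ when the partition is fine. Hence
$$D_X(\varepsilon')\ge F_\beta(x_0)-F_\gamma(x_0)=2\sqrt\varepsilon-\varepsilon .$$
Let $\varepsilon$ increase to $\varepsilon'$, and use $D_X\le\Delta_X$ and Theorem 3.4. $\square$

We do not know whether this conclusion about $D_X$ holds in every space which is not superreflexive.

## 7 The exact exponent of $L_p$

Let $1<p<\infty$, $p\neq2$. We construct a path of steepest descent which moves away from the minimizer almost as fast as Lemma 5.3 permits. Its vertices are positive random variables. At each step they grow on one part of the probability space and shrink on the other, and a Markov chain keeps the two parts in the right proportion.

**Proposition 7.1** *For every small $h>0$ there are numbers $0<\rho<1<\Gamma$, vectors $x_k\in L_p(0,1)$ taking finitely many values, and functionals $\xi_k,\chi_k$ $(k\ge0)$ with the following properties, where $a_k:=\|\xi_k\|$ and $\ell_k:=\|x_{k+1}-x_k\|$:*

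*(a) $\|x_k\|=\Gamma^k$ and $a_k=a_0(\rho/\Gamma)^k$;*

*(b) $\langle\xi_k,x_i\rangle=\rho^i$ and $\langle\chi_k,x_i\rangle=1$ for $i\ge k$;*

*(c) $a_k\ell_k=\rho^k-\rho^{k+1}$, and $\langle\xi_k,x_i\rangle\le\rho^i$ for all $i,k$;*

*(d) $\|\xi_k-z\rho^k\chi_k\|\le a_k(1+C_hz^2)$ for $0\le z\le1$, with $C_h$ independent of $k$;*

*(e) as $h\to0$, $\rho$ tends to $1$, $a_0$ has a finite limit, and $\kappa^{(h)}:=\log\Gamma/\log(1/\rho)$ tends to $\kappa_p$.*

Proof. *The parameters.* Let $t$ attain the maximum in (10), and let $m:=t^{p/2}$. Replacing $t$ by $1/t$ if necessary, we may assume $m>t$. The logarithmic derivative of $(m-t)^2/(t(1+m)^2)$ vanishes at $t$, which gives
$$p\,m(1+t)=(m+t)(1+m).\tag{14}$$
Put $P:=1+h$ and $Q:=1-th$, and define $\theta\in(0,1)$ by
$$\frac{1+\theta t^{p-1}}{1-\theta}=\frac{P^p-Q^p}{h\,(P^{p-1}-t^{2-p}Q^{p-1})}.\tag{15}$$
The left side is an increasing homeomorphism of $(0,1)$ onto $(1,\infty)$. As $h\to0$, the right side tends to $p(1+t)m^2/(m^2-t^2)$. By (14) this limit equals $m(1+m)/(m-t)$, which is the value of the left side at $t/m$. Thus $\theta$ is well defined for small $h$, and
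$$\theta\to t/m,\qquad\mu:=\theta t^{p-1}\to m .$$

Let $A:=\operatorname{diag}(P,Q)$. For small $h$, let $T$ be the stochastic $2\times2$ matrix with off-diagonal entries
$$T_{12}:=\frac h{(1-\theta)P},\qquad T_{21}:=\frac{ht\theta}{(1-\theta)Q}.$$
Then
$$AT=I+\frac h{1-\theta}\begin{pmatrix}-\theta&1\\t\theta&-t\end{pmatrix}.$$
Consider the three row vectors
$$\mathbf b:=\frac{(-\theta,1)}{1-\theta},\qquad\mathbf c:=\frac{(t,1)}{1+t},\qquad\pi:=\frac{(\mu,1)}{1+\mu},$$
whose entries have sum $1$, and the numbers
$$\rho:=1-h\,\frac{t+\theta}{1-\theta},\qquad\Gamma:=\Big(\frac{\mu P^p+Q^p}{1+\mu}\Big)^{1/p}.$$
We have
$$\mathbf bAT=\rho\,\mathbf b,\qquad\mathbf cAT=\mathbf c,\qquad\pi A^pT=\Gamma^p\pi .\tag{16}$$
The first two relations follow from the formula for $AT$. In the third, both sides have the same sum of entries, and by (15) the second entry of $(\mu,1)A^pT$ is
$$Q^p+\frac{h\mu}{1-\theta}\big(P^{p-1}-t^{2-p}Q^{p-1}\big)=Q^p+\frac{\mu(P^p-Q^p)}{1+\mu}=\Gamma^p .$$
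As $h\to0$,
$$\frac{\log\Gamma}h\to\frac{m-t}{1+m},\qquad\frac{\log(1/\rho)}h\to\frac{t(1+m)}{m-t}.$$
Both limits are positive, and their quotient is $\kappa_p$.

*The vectors and functionals.* Let $(\sigma_k)$ be a Markov chain on $\{1,2\}$ with initial law $\pi$ and transition matrix $T$, realized on $(0,1)$. Set $x_0:=1$, and set $x_{k+1}:=Px_k$ where $\sigma_k=1$ and $x_{k+1}:=Qx_k$ where $\sigma_k=2$. By (16) and induction,
$$\int_{\{\sigma_k=j\}}x_k^p=\Gamma^{pk}\pi_j\qquad(j=1,2).\tag{17}$$
In particular $\|x_k\|=\Gamma^k$.

Let $p'$ be the conjugate exponent. To a row vector $\mathbf w$ we associate the function
$$\Lambda_k(\mathbf w):=\Gamma^{-pk}\,x_k^{p-1}\,\mathbf w_{\sigma_k}/\pi_{\sigma_k}\in L_{p'}(0,1).$$
Let $\mathbf 1$ be the column of ones. For $i\ge k$, the conditional expectation of $x_i$ given $\sigma_0,\dots,\sigma_k$ is $x_k$ times the entry of index $\sigma_k$ of $(AT)^{i-k}\mathbf 1$. Hence (17) gives
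$$\langle\Lambda_k(\mathbf w),x_i\rangle=\mathbf w(AT)^{i-k}\mathbf 1\quad(i\ge k),\qquad\|\Lambda_k(\mathbf w)\|=\Gamma^{-k}\|\mathbf w\|_*,$$
where $\|\mathbf w\|_*:=(\sum_j\pi_j|\mathbf w_j/\pi_j|^{p'})^{1/p'}$. Define
$$\xi_k:=\rho^k\Lambda_k(\mathbf b),\qquad\chi_k:=\Lambda_k(\mathbf c).$$
Properties (a), (b) and (e) follow, with $a_0=\|\mathbf b\|_*$.

*Proof of (c).* The vector $x_k-x_{k+1}$ equals $-hx_k$ where $\sigma_k=1$ and $thx_k$ where $\sigma_k=2$. Since $\theta/\mu=t^{1-p}$, the functional $\xi_k$ is a positive multiple of $(x_k-x_{k+1})^{[p-1]}$. Therefore
$$a_k\ell_k=\langle\xi_k,x_k-x_{k+1}\rangle=\rho^k-\rho^{k+1}.$$
As $(a_k)$ decreases, for $i<k$ we get
$$\langle\xi_k,x_i\rangle\le\rho^k+\sum_{i\le j<k}a_j\ell_j=\rho^i.\tag{18}$$

*Proof of (d).* The norm in (d) equals $(\rho/\Gamma)^k\|\mathbf b-z\mathbf c\|_*$. For every real $z$, the functional $\xi_0-z\chi_0$ takes the value $a_0\ell_0$ at $x_0-x_1$. So $z\mapsto\|\mathbf b-z\mathbf c\|_*$ attains its minimum $a_0$ at $z=0$. This continuous function is smooth near $0$, because both entries of $\mathbf b$ are nonzero. Hence it is at most $a_0(1+C_hz^2)$ on $[0,1]$. $\square$

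**Theorem 7.2** *Let $X$ be an infinite dimensional space $L_p$, with $1<p<\infty$ and $p\ne2$. There are positive constants $c_p,C_p$ such that*
$$c_p\,\varepsilon^{\alpha_p}\le\Delta_X(\varepsilon)\le C_p\,\varepsilon^{\alpha_p}\qquad(0<\varepsilon<1).$$
*Moreover, $\log D_X(\varepsilon)/\log\varepsilon\to\alpha_p$ as $\varepsilon\to0$.*

Proof. The upper bound follows from Lemma 5.3 and Propositions 5.2 and 3.3.

Finitely many of the vectors of Proposition 7.1 lie in a copy of some $\ell_p^N$, which embeds isometrically in $X$. We place them in $X$ and extend the functionals from their span by the Hahn–Banach theorem, keeping the numbers $a_k$ as bounds for the norms. Note that $a_k=a_0\rho^{k(1+\kappa^{(h)})}$ and $a_0\ge1$.

Given $\varepsilon\in(0,1)$, let $n$ be the first index with $a_n\le\varepsilon$. Condition (13) holds with equality. The pair provided by Lemma 6.2 satisfies
$$f(x_0)=1,\qquad g(x_0)\le\sum_{k<n}a_k\ell_k=1-\rho^n .$$
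Since $a_{n-1}>\varepsilon$, we obtain
$$\Delta_X(\varepsilon)\ge\rho^n\ge\rho\,(\varepsilon/a_0)^{1/(1+\kappa^{(h)})}.\tag{19}$$
Letting $h\to0$ gives the lower bound for $\Delta_X$.

To estimate $D_X$, fix $h$ so small that $\kappa^{(h)}\le1$. Choose an integer $j_0\ge1$ with $1+C_h\rho^{2j_0}\le\Gamma/\rho$, and put $M:=a_{-1}:=a_0\Gamma/\rho$. For $n>j_0$ consider $f:=F_\beta$ and $g:=F_\gamma$, where
$$\beta_i:=\rho^i,\qquad\gamma_i:=\rho^i-\rho^n\qquad(0\le i\le n).$$
Lemma 6.1(b) applies to $\beta$ with the functional $\xi_k$, for every $k\le n$.

For $k\le n-j_0$ let $\zeta_k:=\xi_k-\rho^n\chi_k$. Property (d), the choice of $j_0$ and the inequality $a_k\rho^{2(n-k)}\le a_n$ give
$$\|\zeta_k\|\le a_k(1+C_h\rho^{2(n-k)})\le\min(a_{k-1},\ a_k+C_ha_n).$$
We have $\langle\zeta_k,x_i\rangle=\gamma_i$ for $i\ge k$. As in (18), the bound $\|\zeta_k\|\le a_{k-1}$ yields $\langle\zeta_k,x_i\rangle\le\gamma_i$ for $i<k$. So Lemma 6.1(b) applies to $\gamma$ with $\zeta_k$.

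Let $z=\sum c_ix_i$ with $c$ admissible, and let $k$ be the first index with $c_k>0$. If $k\le n-j_0$, Lemma 6.1 gives
$$s_f(z)=a_k\le s_g(z)\le a_k+C_ha_n .$$
If $k>n-j_0$, the functionals of index $n-j_0$ show that both slopes are at most $a_{n-j_0-1}$, which is a fixed multiple of $a_n$. Both slopes vanish at $0$ and equal $M$ at all remaining points.

Thus $|s_f-s_g|\le C'\rho^{n(1+\kappa^{(h)})}$ on $X$, with $C'$ independent of $n$, while $f(x_0)-g(x_0)=\rho^n$. Divide both functions by $M$ and use the monotonicity of $D_X$. We get $D_X(\varepsilon)\ge c'\varepsilon^{1/(1+\kappa^{(h)})}$ for small $\varepsilon$, with $c'>0$ depending on $h$. Since $\kappa^{(h)}\to\kappa_p$ and $D_X\le\Delta_X$, the last assertion follows. $\square$

**Corollary 7.3** *Every number in $[1/2,1]$ is the exponent of a Banach space. If $X$ is infinite dimensional, $p$ is the supremum of its types and $q$ is the infimum of its cotypes, then*
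$$\alpha(X)\le\min(\alpha_p,\alpha_q),$$
*where $\alpha_1=\alpha_\infty:=1/2$. In particular, $\alpha(X)=1$ forces $p=q=2$.*

Proof. The first assertion follows from Theorems 6.3 and 7.2, the Hilbertian case and the continuity of $p\mapsto\alpha_p$.

By the Maurey–Pisier theorem [13], $\ell_p$ and $\ell_q$ are finitely representable in $X$. If $p=1$ or $q=\infty$, then $X$ is not superreflexive and Theorem 6.3 applies. An index equal to $2$ imposes no restriction. For any other index, transfer the vectors used for (19) to $X$ by a contraction whose inverse has norm at most $1+\eta$. Lemma 6.2 applies with $(1+\eta)a_k$ in place of $a_k$, and we recover the lower bound of Theorem 7.2 by letting $\eta\to0$ and then $h\to0$. $\square$

**Remark.** Theorem 7.2 also holds for the Schatten class $S_p$ of an infinite dimensional Hilbert space. This class contains $\ell_p$ and satisfies (8), so only Lemma 5.3 has to be checked. The real-linear isometry $x\mapsto2^{-1/p}\begin{pmatrix}0&x\\x^*&0\end{pmatrix}$, where $x^*$ is the adjoint, reduces it to self-adjoint operators $x,v$. Let $(e_i)$ and $(e'_j)$ be orthonormal eigenbases of $x$ and $v$. The traces of $|x|^p$, $|v|^p$, $x^{[p-1]}v$ and $v^{[p-1]}x$ are the corresponding integrals of the eigenvalues for the measure which gives the pair $(i,j)$ the mass $|\langle e_i,e'_j\rangle|^2$. Lemma 5.3 applies to this measure.

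## 8 Application to stopping rules

A *proximal sequence* for an l.s.c. convex function $f$, with steps $\lambda_k>0$, is a sequence $(z_k)$ in $\operatorname{dom}f$ such that $z_{k+1}$ minimizes $f+\|\cdot-z_k\|^2/(2\lambda_k)$. Equivalently, there is $z^*\in\partial f(z_{k+1})$ with
$$\lambda_k\|z^*\|=\|z_k-z_{k+1}\|,\qquad\langle z^*,z_k-z_{k+1}\rangle=\|z^*\|\,\|z_k-z_{k+1}\| .\tag{20}$$
In a Hilbert space the distance from $z_k$ to each minimizer is nonincreasing. The following substitute holds in every Banach space. In $L_p$ one can take $\kappa=\kappa_p$.

**Theorem 8.1** *Let $\kappa\ge\kappa(X)$ and $\alpha:=1/(1+\kappa)$. Let $(z_k)$ be a proximal sequence, let $y\in\operatorname{dom}f$, and set $\varphi_k:=f(z_k)-f(y)$. As long as $\varphi_k>0$, the product $\|z_k-y\|\,\varphi_k^{\kappa}$ is nonincreasing and*
$$\varphi_k\le\big(s_f(z_k)\,\|z_0-y\|\big)^\alpha\,\varphi_0^{1-\alpha}.\tag{21}$$
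*If $\inf_k\lambda_k>0$, then $(\varphi_k)_+=O(k^{-1/(1+2\kappa)})$.*

Proof. We may assume $y=0$ and $f(0)=0$. The sequence $(\varphi_k)$ is nonincreasing. Suppose $\varphi_{k+1}>0$ and $z_{k+1}\ne z_k$, and take $z^*$ as in (20). Let $z$ move from $z_k$ to $z_{k+1}$ with velocity $-v$, where $\|v\|=1$, and put
$$\psi:=\varphi_{k+1}+\langle z^*,z-z_{k+1}\rangle .$$
Then $\psi'=-\|z^*\|$ and $0<\psi\le\langle z^*,z\rangle$. The initial value of $\psi$ is at most $\varphi_k$, and its final value is $\varphi_{k+1}$.

The functional $z^*/\|z^*\|$ norms $v$. If $j$ norms $z$, Definition 5.1 gives, almost everywhere,
$$\frac{\|z\|'}{\|z\|}=\frac{-\langle j,v\rangle}{\|z\|}\le\frac{\kappa\|z^*\|}{\langle z^*,z\rangle}\le-\kappa\,\frac{\psi'}\psi .$$
Integration proves the monotonicity. Combining it with $\varphi_k\le s_f(z_k)\|z_k\|$ gives (21).

Now let $\inf_k\lambda_k>0$. By (20) and the monotonicity, there is $c>0$ such that, whenever $\varphi_{k+1}>0$,
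$$\varphi_k-\varphi_{k+1}\ge\lambda_k\|z^*\|^2\ge\lambda_k\frac{\varphi_{k+1}^2}{\|z_{k+1}\|^2}\ge c\,\varphi_{k+1}^{2+2\kappa}.$$
So at most $1+c^{-1}\delta^{-1-2\kappa}$ terms $\varphi_k$ lie in $(\delta,2\delta]$. Summing over dyadic intervals, we find that $O(\delta^{-1-2\kappa})$ terms exceed $\delta$. $\square$

**Proposition 8.2** *Let $1<p<\infty$, $p\neq2$, and $0\le\kappa<\kappa_p$. There exist a Lipschitz convex function $f$ on $L_p(0,1)$ with $\min f=f(0)=0$, a proximal sequence $(z_k)$ whose steps lie between two positive constants, and $c>0$ such that $f(z_k)\to0$ and*
$$f(z_k)\ge c\,s_f(z_k)^{1/(1+\kappa)},\qquad f(z_k)\ge c\,k^{-1/(1+2\kappa)}\qquad(k\ge1).$$

Proof. In Proposition 7.1 choose $h$ with $\kappa^{(h)}\ge\kappa$, and let $f:=\sup_i\xi_i$. This function is nonnegative because $a_i\to0$. By properties (b) and (c), $f(x_i)=\rho^i$. By convexity, $f$ coincides with $\xi_i$ on $[x_i,x_{i+1}]$. At every point of this segment $\xi_i$ is therefore a subgradient, and
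$$\rho^{i+1}\le f\le\rho^i,\qquad s_f\le a_0\rho^{i(1+\kappa)}.$$

We have $\ell_i/a_i=\lambda(\Gamma^2/\rho)^i$, where $\lambda:=\ell_0/a_0$. Divide the $i$-th segment into $\lfloor(\Gamma^2/\rho)^i\rfloor$ equal parts, and let $(z_k)$ list the endpoints in order. By (c), each part satisfies (20) with $z^*=\xi_i$ and a step in $[\lambda,2\lambda]$. So $(z_k)$ is a proximal sequence.

For $i\ge1$, at least $\frac12\rho^{-(i-1)(1+2\kappa)}$ steps precede the $i$-th segment. Both estimates follow. $\square$
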